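# Mean-Field Price Formation on Trees: How Many Agents Are Needed When Relative Performance Concerns Are Private?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujii proved that a single population of exponential-utility agents with relative performance concerns has a unique market-clearing mean-field equilibrium on a binomial tree. We determine how large a finite market must be for this equilibrium to describe it. We assume finitely many privately known types, nonnegative concerns and no liabilities, and we require expected demand to equal supply at every node.

On a fixed tree, the mean-field strategies form an $O(N_p^{-2})$-Nash equilibrium for $N_p$ agents. Now fix the number of shares per capita and refine a Cox–Ross–Rubinstein tree with $N$ steps, volatility $\sigma$ and horizon $T$. Outside explicit degenerate cases, the cash value of a deviation tends to zero or to infinity according as $N_p$ is above or below an explicit multiple of $e^{2\sigma\sqrt{NT}}/N$.

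Exact equilibria are governed by one number $\chi_+$ computed from the type distribution. If $\chi_+<1$, some equilibrium has wealth within $O(1/N_p)$ of the mean-field wealth in risk-neutral mean, uniformly in $N$. If $\chi_+\ge1$, a population of order $e^{\sigma\sqrt{NT}}$ is necessary and sufficient for this, and the Black–Scholes counterpart has no equilibrium for any $N_p\ge2$. If $\chi_+>1$, sufficiently large populations have a number of equilibrium price laws that is at least doubly exponential in $N$.

## 1 Introduction

This paper gives lower bounds, with matching upper bounds, on the number of agents needed to justify mean-field price formation under relative performance concerns.

Portfolio games with such concerns were studied by Espinosa & Touzi [7] and by Lacker & Zariphopoulou [15]. Frei & dos Reis [9] showed that equilibria can fail to exist when agents have different trading constraints. Bielagk et al. [2] imposed market clearing for a derivative. In these finite games, preferences are commonly known. For price formation without relative concerns, Fujii & Takahashi [12] proved strong convergence of finite markets to their mean-field limit.

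Fujii [11], building on [10], combines relative concerns with market clearing on a binomial tree. Each agent privately knows its risk aversion $\gamma$ and its concern $\theta$. For a single population, a unique market-clearing mean-field equilibrium (MC-MFE) exists for every bounded type distribution [11, Theorem 2.2]. In particular, market clearing removes the singularity at average concern one. The link to the finite game is [11, Theorem A.1]. When the average concern differs from one, its proof shows that the mean-field strategies are $O(N_p^{-1/2})$-Nash, with a constant depending on the tree.

Three questions remain. Is this rate optimal? Does the approximation survive frequent trading? Do exact equilibria of the finite market resemble the MC-MFE? The last is delicate in mean-field games generally. Nutz et al. [16] find mean-field equilibria that are not limits of Nash equilibria, in a stopping game with several mean-field equilibria. Cardaliaguet & Rainer [3] obtain additional limits through punishment strategies. Here the MC-MFE is unique, and agents cannot observe one another's actions. For recent work on approximate equilibria, see Djete & Touzi [6], and Fiechtner & Blanchet [8], who obtain an inverse-square Nash error in a different trading game.

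We answer the three questions in the single-population model of [11], with finitely many types, $\theta\ge0$ and no liabilities. Writing $\langle\cdot\rangle$ for the average over types, put
$$\chi_+:=\max_{(\gamma,\theta)}\Big(\theta-\frac{1/\gamma}{\langle1/\gamma\rangle}\langle\theta\rangle\Big).$$
Let $W^*$ be the largest possible gain from holding the per-capita supply. For a fixed number of shares on a Cox–Ross–Rubinstein tree [4], $W^*$ has order $e^{\sigma\sqrt{NT}}$. Our results are the following.

- At the MC-MFE prices, the Nash error on a fixed tree is $O(N_p^{-2})$, and we find its leading constant. For a fixed number of shares, and outside degenerate cases, the cash value of a deviation has a sharp threshold at an explicit multiple of $(W^*)^2/N$ agents (Theorem 3.1).
- If $\chi_+<1$, an exact equilibrium close to the MC-MFE exists under a condition involving only the variance of the supply's gain. If $\chi_+\ge1$, every equilibrium is far from the MC-MFE when $W^*$ is large compared with both $N_p$ and the typical gain (Theorems 4.1 and 4.2). For a two-type family we find the exact constant in this threshold (Theorem 5.1).
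- If $\chi_+>1$, uniqueness fails for all large populations on sufficiently deep trees. Every event of small enough risk-neutral probability has probability at most $e^{-cN_p}$ in some equilibrium (Theorem 4.3).
- In the Black–Scholes model, suppose the MC-MFE exists and the supply's gain is square integrable and unbounded above. Then equilibria exist for all large $N_p$ if $\chi_+<1$, and for no $N_p\ge2$ if $\chi_+\ge1$ (Theorem 4.4).

Thus a finite market retains a singularity, located at $\chi_+=1$, which the mean-field equations do not detect.

Section 2 sets up the finite market. Section 3 treats approximate equilibria and Section 4 exact ones. Section 5 solves a two-type example, and Section 6 concludes.

## 2 A finite population with private relative performance concerns

### 2.1 The setup and notation

Let $\Delta=T/N$, $\beta=e^{r\Delta}$ and $0<\tilde d<\beta<\tilde u$. At each step the stock price $S$ is multiplied by $\tilde u$ or $\tilde d$. Put $R_n=S_n/S_{n-1}-\beta$. Let $\Omega$ be the set of the $2^N$ price paths and $\mathbb Q$ the risk-neutral law. **The symbol $\mathbb E$ and the norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ always refer to $\mathbb Q$.**

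A *price law* is a probability $\mathbb P\sim\mathbb Q$, and we write $\ell=\log(d\mathbb P/d\mathbb Q)$. Its transition probabilities may depend on the price history, as in [11, Section 3].

A strategy $\phi$ specifies the cash held in the stock at each node, and has terminal gain $\sum_n\beta^{N-n}\phi_{n-1}R_n$. By completeness, this map is a linear bijection onto $\{X:\mathbb EX=0\}$. We therefore identify strategies with their gains. The per-capita supply $(L_n)$ is any process adapted to $S$, and we set
$$W:=\sum_{n=1}^N\beta^{N-n}L_{n-1}R_n,\qquad W^*:=\max_\Omega W .$$

**Assumption 2.1.** There are $N_p=K+1\ge2$ price-taking agents, with zero initial wealth and no liabilities. Their types $\varrho_i=(\gamma_i,\theta_i)$ are i.i.d. and independent of $S$. The type law $\pi$ has finite support $\Gamma\subset(0,\infty)\times[0,\infty)$. Each agent observes only its own type and the stock price.

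This assumption is in force throughout. It gives a special case of the model of [11], with trivial factor processes.

For $x\in\mathbb R^\Gamma$, let $\langle x\rangle=\sum_\varrho\pi(\varrho)x(\varrho)$, $\max x=\max_\varrho x(\varrho)$ and $\|x\|=\max|x|$. Regarding $\gamma$ and $\theta$ as elements of $\mathbb R^\Gamma$, define
$$\tau=\frac1\gamma,\qquad a=\frac{\tau}{\langle\tau\rangle},\qquad \chi=\theta-a\langle\theta\rangle,\qquad \lambda=\frac{1-\langle\theta\rangle}{\langle\tau\rangle},\qquad h=a+\chi=\theta+\lambda\tau .$$
Then $\langle a\rangle=\langle h\rangle=1$ and $\langle\chi\rangle=0$. Put $\chi_+=\max\chi\ge0$ and $\chi_-=\min\chi\le0$. Note that $\chi_+<1$ whenever all concerns lie in $[0,1]$.

The letters $c$ and $C$ denote positive constants that depend only on $\pi$ and may change from line to line.

**Example 2.1.** Let $\tilde u=1/\tilde d=e^{\sigma\sqrt\Delta}$, fix $\alpha>0$, and let $N\to\infty$. The risk-neutral up-probability is $\frac12+O(N^{-1/2})$. We consider two supplies.

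- **(S)** *Fixed number of shares*, $L_n=\alpha S_n$, as in [11, Remark 2.4]. Then $W=\alpha(S_N-e^{rT}S_0)$, and $\|W\|_\infty=W^*\sim\alpha S_0e^{\sigma\sqrt{NT}}$ for large $N$. Every moment of $W$ is bounded in $N$.
- **(V)** *Fixed value*, $L_n=\alpha$. Then $W^*$ and $\|W\|_\infty$ have order $\sqrt N$. Since $W$ is a sum of $N$ independent centered terms of size $O(N^{-1/2})$, every exponential moment is bounded in $N$.

### 2.2 Optimization problem

A strategy of agent $j$ is a map $X^j:\Omega\to\mathbb R^\Gamma$ with $\mathbb EX^j=0$, listing one gain for each possible type. Define $G:\mathbb R^\Gamma\to\mathbb R^\Gamma$ by
$$G(x)(\gamma,\theta):=\frac1\gamma\log\sum_{\varrho'\in\Gamma}\pi(\varrho')e^{\gamma\theta x(\varrho')}.$$
As in [11, Appendix A], agent $i$ of type $\varrho=(\gamma,\theta)$ chooses $X$ to maximize the expectation of
$$-\exp\Big(-\gamma\Big(X-\frac\theta K\sum_{j\ne i}X^j(\varrho_j)\Big)\Big).$$
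After integrating out the independent types of the peers, this expectation becomes
$$-\mathbb E^{\mathbb P}\big[e^{-\gamma(X-B^i(\varrho))}\big],\qquad B^i:=\sum_{j\ne i}G(X^j/K).\tag{2.1}$$

**Definition 2.1.** A profile $(X^i)$ is a *Nash equilibrium at* $\mathbb P$ if $X^i(\varrho)$ maximizes (2.1), with finite value, for every $i$ and $\varrho$. The pair $(\mathbb P,(X^i))$ is a *market-clearing Nash equilibrium* (MC-NE) if in addition
$$\frac1{N_p}\sum_i\langle X^i\rangle=W.\tag{2.2}$$
It is *symmetric* if all the $X^i$ coincide, and we then write $X$ for their common value.

By the bijection above, (2.2) says that expected per-capita demand equals $L_n$ at every node. This is the equation that determines prices in [11]. Realized demand fluctuates with the private types.

**Lemma 2.1.** *Let $B$ be $\mathbb Q$-integrable. A centered $X$ maximizes $-\mathbb E^{\mathbb P}[e^{-\gamma(X-B)}]$, with finite value, if and only if $X-B-\ell/\gamma$ is constant.*

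*Proof.* Put $D=e^{\ell-\gamma(X-B)}$. The value of $X+\xi$ is $-\mathbb E[De^{-\gamma\xi}]$. If $D$ is constant, Jensen's inequality shows that $\xi=0$ is optimal among centered $\xi$. Conversely, if $X$ is optimal with finite value, then $D$ is integrable and $\mathbb E[D\xi]=0$ for every bounded centered $\xi$. Hence $D$ is constant. ∎

In the MC-MFE, the benchmark is $\theta W$ and the average gain is $W$. Lemma 2.1 therefore identifies the unique equilibrium of [11] as
$$\widehat X=hW,\qquad \frac{d\widehat{\mathbb P}}{d\mathbb Q}=\frac{e^{\lambda W}}Z,\qquad Z:=\mathbb Ee^{\lambda W}\ge1.\tag{2.3}$$

### 2.3 The equilibrium equations

Let $\Pi x=x-a\langle x\rangle$, so that $\Pi\tau=0$ and $\Pi\theta=\chi$. Define
$$g(x):=\frac{\langle G(x)\rangle-\langle\theta\rangle\langle x\rangle}{\langle\tau\rangle},\qquad J(x):=\Pi G(x)-\chi\langle x\rangle=G(x)-\theta\langle x\rangle-\tau g(x).$$
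Note that $\langle J(x)\rangle=0$.

**Lemma 2.2.**

1. *$\|G(x)-\theta\max x\|\le C$ and $\|\Pi G(x)-\chi\max x\|\le C$.*
2. *$G$ is Lipschitz with constant $\max\theta$. Hence $J$ and $g$ are Lipschitz.*
3. *The coordinates of $G(x)-\theta\langle x\rangle$, and the numbers $g(x)$ and $\|J(x)\|$, lie in $[0,\,C\min(\|x\|,\|x\|^2)]$.*
4. *If $\theta\not\equiv0$, then $g(x)>0$ for every nonconstant $x$.*

*Proof.* The sum defining $G$ lies between $(\min\pi)e^{\gamma\theta\max x}$ and $e^{\gamma\theta\max x}$, which gives (1). The map $G$ is monotone, and $G(x+t)=G(x)+\theta t$ for real $t$, which gives (2). The $(\gamma,\theta)$-coordinate of $G(x)-\theta\langle x\rangle$ is at most $2\theta\|x\|$, and at most $\gamma\theta^2\|x\|^2/2$ by Hoeffding's lemma. By Jensen's inequality it is nonnegative, and it is positive when $\theta>0$ and $x$ is nonconstant. This proves (3) and (4). ∎

For a profile $(X^i)$, put
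$$\bar X=\frac1{N_p}\sum_iX^i,\qquad M=\frac1{N_p}\sum_i\max X^i,\qquad\mu=\mathbb EM,\qquad m=M-\mu .$$
Thus $M$ is the per-capita gain when every agent happens to be of its best-performing type on the given path.

**Lemma 2.3.**

1. *Every Nash equilibrium at $\mathbb P$ satisfies*
$$\|\bar X-\tau(\ell-\mathbb E\ell)-\theta m\|\le CK.\tag{2.4}$$
*Every MC-NE also satisfies*
$$\|\bar X-aW-\chi m\|\le CK,\qquad\big|\langle\tau\rangle(\ell-\mathbb E\ell)-W+\langle\theta\rangle m\big|\le CK.\tag{2.5}$$
2. *If $K>2\max\theta$, every Nash equilibrium is symmetric.*
3. *Let $s=W/K$, and suppose an integrable $x:\Omega\to\mathbb R^\Gamma$ solves*
$$x=hs+J(x)-\mathbb EJ(x).\tag{2.6}$$
*Then $X=Kx$ and $d\mathbb P/d\widehat{\mathbb P}\propto e^{-Kg(x)}$ form a symmetric MC-NE.*

*Proof.* (1) By Lemma 2.1, $X^i-B^i-\tau\ell$ does not depend on the path. The average of the $B^i$ equals $\frac K{N_p}\sum_jG(X^j/K)$, which is within $CK$ of $\theta M$ by Lemma 2.2(1). Averaging over $i$ and subtracting expectations gives (2.4). If $\langle\bar X\rangle=W$, applying $\Pi$ and $\langle\cdot\rangle$ to (2.4) gives (2.5).

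(2) Lemma 2.1 gives $X^i-X^j=D-\mathbb ED$, where $D=G(X^j/K)-G(X^i/K)$. Hence
$$\mathbb E\|X^i-X^j\|\le\frac{2\max\theta}K\,\mathbb E\|X^i-X^j\|,$$
which forces $X^i=X^j$.

(3) Equation (2.6) gives $\mathbb Ex=0$ and $\langle x\rangle=s$, so (2.2) holds. It also gives
$$x-G(x)=\tau(\lambda s-g(x))-\mathbb EJ(x).$$
Since $B^i=KG(x)$ and $\ell=K(\lambda s-g(x))+\text{const}$, Lemma 2.1 shows that each type acts optimally. ∎

## 3 Approximate Nash equilibrium

Fix the price law $\widehat{\mathbb P}$ and a type $\varrho=(\gamma,\theta)$, and let all peers use $\widehat X$. Put
$$\psi(y)=\log\langle e^{y(h-1)}\rangle,\qquad\Psi=K\psi(\gamma\theta W/K),\qquad v=(\gamma\theta)^2\langle(h-1)^2\rangle .$$
Then $B^i(\varrho)=\theta W+\Psi/\gamma$. By (2.3), the utility of $\widehat X(\varrho)+\xi$ is $-Z^{-1}\mathbb Ee^{\Psi-\gamma\xi}$, which is maximal at $\xi=(\Psi-\mathbb E\Psi)/\gamma$. The gain from the best deviation, in utility and as a certainty equivalent in cash, is therefore
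$$\epsilon_K=\frac{\mathbb Ee^\Psi-e^{\mathbb E\Psi}}Z,\qquad\mathcal E_K=\frac{\log\mathbb Ee^\Psi-\mathbb E\Psi}\gamma.\tag{3.1}$$

**Theorem 3.1.**

1. *Both $\epsilon_K$ and $\mathcal E_K$ are at most $CK^{-2}\,\mathbb E[W^4e^{C|W|}]$. On a fixed tree,*
$$\lim_{K\to\infty}K^2\epsilon_K=\frac{v^2\operatorname{Var}_{\mathbb Q}(W^2)}{8Z}.$$
2. *Consider case (S), with $v>0$, $K=K_N$ and $N\to\infty$. Put*
$$K^*_N:=\frac{v\,(W^*)^2}{2N\log2}\sim\frac{v\alpha^2S_0^2}{2\log2}\,\frac{e^{2\sigma\sqrt{NT}}}N .$$
*If $\liminf K/K^*_N>1$, then $\mathcal E_K\to0$. If $\limsup K/K^*_N<1$, then $\mathcal E_K\to\infty$. When $\langle\theta\rangle\ge1$, the same conclusions hold for $\epsilon_K$.*

*Proof.* **(Step 1)** Lemma 2.2(3) gives $0\le\Psi\le C\min(|W|,W^2/K)$. Both numerators in (3.1) are at most
$$\mathbb E[e^\Psi-1-\Psi]\le\mathbb E[\Psi^2e^\Psi],$$
which proves the bound. On a fixed tree, $\Psi=vW^2/(2K)+O(K^{-2})$ and $\mathbb Ee^\Psi-e^{\mathbb E\Psi}=\frac12\operatorname{Var}\Psi+O(K^{-3})$. This proves the limit.

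**(Step 2)** In case (S), $0\le\mathbb E\Psi\le C\,\mathbb EW^2$ is bounded. If $\langle\theta\rangle\ge1$, then $Z$ is also bounded, because $\lambda\le0$ and $W\ge-\alpha e^{rT}S_0$. It therefore suffices to show that $\mathbb Ee^\Psi$ tends to $1$ in the first regime and to $\infty$ in the second.

Since $\psi$ is convex with $\psi(0)=0$, $\Psi$ is nonincreasing in the real parameter $K$. We may thus take $K=\kappa K_N^*$ with a fixed $\kappa\ne1$. Then $\|W\|_\infty/K\to0$, so uniformly over paths
$$\Psi=(1+o(1))\,\kappa^{-1}(W/W^*)^2\,N\log2 .$$
Every path has $\mathbb Q$-probability $2^{-N}e^{O(\sqrt N)}$. If $\kappa<1$, the all-up path alone makes $\mathbb Ee^\Psi$ diverge.

Let $\kappa>1$. On $\{|W|\le W^*/N\}$ we have $\Psi=O(1/N)$. For large $N$, every other path has $S_N\ge S_0e^{\sigma\sqrt{NT}}/(2N)$, and hence at most $\log(2N)/(2\sigma\sqrt\Delta)=O(\sqrt N\log N)$ down-moves. There are $e^{o(N)}$ such paths. They contribute at most $2^{-N(1-1/\kappa)+o(N)}$ to $\mathbb Ee^\Psi$, so $\mathbb Ee^\Psi\to1$. ∎

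**Remark 3.1.** In case (V), part (1) is uniform in $N$. Part (2) needs no extreme preferences: $v>0$ whenever risk aversion is random and the agents share a concern $\theta\notin\{0,1\}$.

## 4 Market-clearing Nash equilibrium

### 4.1 Equilibria near the mean-field equilibrium

**Theorem 4.1.** *There is a constant $C$ with the following property. Suppose that either*

*(a) $\chi_+<1$ and $K\ge C\|W\|_2$, or*

*(b) $K\ge C\|W\|_\infty$.*

*Then there is a symmetric MC-NE such that*
$$\|X-\widehat X\|\le C\,\frac{W^2+\mathbb EW^2}K\quad\text{on every path},\qquad d_{TV}(\mathbb P,\widehat{\mathbb P})\le C\,\frac{\mathbb E^{\widehat{\mathbb P}}W^2+\mathbb EW^2}K .$$

*Proof.* Let $w=\|W\|_2/K$, and define
$$\mathcal B=\{b\in\mathbb R^\Gamma:\langle b\rangle=0,\ \|b\|\le w/2\},\qquad\Phi_{s,b}(x)=hs+J(x)-b .$$
We choose a constant $\eta\in(0,1]$ below, and may assume $w\le\eta$.

**(Step 1): Invariant sets.** For each value $s$ of $W/K$, we construct a nonempty compact convex set $\mathcal C(s)$ such that
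$$\Phi_{s,b}(\mathcal C(s))\subset\mathcal C(s)\ \text{ for all }b\in\mathcal B,\qquad\|x\|\le C(|s|+w)\ \text{ on }\mathcal C(s).\tag{4.1}$$
Note that $\langle\Phi_{s,b}(x)\rangle=s$ always.

For $|s|\le\eta$, take
$$\mathcal C(s)=\{x:\langle x\rangle=s,\ \|x-hs\|\le|s|+w\}.$$
On this set $\|J(x)\|\le C(|s|+w)^2\le(|s|+w)/2$, provided $\eta$ is small. This gives (4.1). Under (b) we may assume that no other values of $s$ occur.

For $|s|>\eta$ under (a), take
$$\mathcal C(s)=\{x:\langle x\rangle=s,\ \max x\le k|s|\},\qquad k\ge1 .$$
On this set $\Phi_{s,b}(x)=as+\Pi G(x)-b$ and $-|s|\le\max x\le k|s|$. By Lemma 2.2(1),
$$\max\Phi_{s,b}(x)\le(\|a\|+\chi_+k+|\chi_-|)\,|s|+C\le(\chi_+k+C')|s|,$$
where $C'$ does not depend on $k$. Since $\chi_+<1$, the choice $k=\max\{1,C'/(1-\chi_+)\}$ gives invariance. Finally, $\pi(\varrho)x(\varrho)\ge s-k|s|$ on $\mathcal C(s)$, which gives the norm bound.

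**(Step 2): A fixed point.** If $x(\omega)\in\mathcal C(s(\omega))$ for all $\omega$, then $\|\mathbb EJ(x)\|\le Cw^2\le w/2$ once $w$ is small. Hence
$$(x,b)\longmapsto(\Phi_{s,b}(x),\ \mathbb EJ(x))$$
is a continuous self-map of $\prod_\omega\mathcal C(s(\omega))\times\mathcal B$. Brouwer's theorem gives a solution of (2.6), and Lemma 2.3(3) turns it into an MC-NE.

By (2.6), (4.1) and Lemma 2.2(3), both $\|x-hs\|$ and $g(x)$ are at most $C(s^2+w^2)$. Multiplying by $K$ gives the wealth estimate. Since $g\ge0$, we have $d\mathbb P/d\widehat{\mathbb P}\ge e^{-Kg(x)}\ge1-Kg(x)$. Thus $d_{TV}(\mathbb P,\widehat{\mathbb P})\le K\,\mathbb E^{\widehat{\mathbb P}}g(x)$, which gives the second estimate. ∎

### 4.2 A lower bound on the population

The next theorem shows that the condition $\chi_+<1$ in (a) is sharp. It applies to all equilibria and all price laws. For $\chi_+\ge1$, put
$$q:=\frac{\chi_+-1}{\chi_+-\chi_-}\in[0,1).$$

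**Theorem 4.2.** *Let $\chi_+\ge1$. There are constants $c,C$ such that, whenever $W^*>0$ and*
$$\delta:=\frac{K+\mathbb E|W|}{W^*}\le c,$$
*every MC-NE has the following properties.*

1. *$\max_i\|X^i-\widehat X\|\ge cW^*$ with $\mathbb Q$-probability at least $1-C\delta$.*
2. *If $\chi_+>1$ and $K>2\max\theta$, there is an event $A$ with*
$$|\mathbb Q(A)-q|\le C\delta,\qquad\mathbb P(A)\le Ce^{-cW^*}.$$

*Proof.* **(Step 1): The best path forces $\mu$ to be large.** Every coordinate of $\bar X$ is at most $M=\mu+m$. By (2.5), for every type and every path,
$$a(\varrho)W+(\chi(\varrho)-1)m\le\mu+CK .$$
Choose types $\varrho_\pm$ with $\chi(\varrho_\pm)=\chi_\pm$, and combine their inequalities with weights $1-q$ and $q$. Since $(1-q)\chi_++q\chi_-=1$, the term in $m$ cancels:
$$a_*W\le\mu+CK,\qquad a_*:=(1-q)a(\varrho_+)+qa(\varrho_-)>0.\tag{4.2}$$
For small $\delta$ it follows that $\mu\ge a_*W^*/2$.

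**(Step 2): Wealth on typical paths.** Put $\zeta=|W|+K$ and $\mathcal T=\{|W|\le\eta W^*\}$, where $\eta$ is a small constant, and assume $\delta\le\eta$. Then $\mathbb Q(\mathcal T^c)\le\delta/\eta$, and on $\mathcal T$
$$\zeta\le2\eta W^*\le4\eta\mu/a_*.\tag{4.3}$$
Fix a path in $\mathcal T$. If $M\ge\mu/2$, then some $\|X^i\|$ is at least $\mu/2$. Otherwise $m<-\mu/2$, and for small $\eta$, (2.5) gives
$$\bar X(\varrho_+)\le C\zeta-\chi_+\mu/2\le-\mu/4 .$$
In both cases $\max_i\|X^i\|\ge\mu/4$. For small $\eta$ we also have $\|\widehat X\|\le\|h\|\zeta\le\mu/8$. This proves (1).

**(Step 3): Prices.** Under the hypotheses of (2), the equilibrium is symmetric by Lemma 2.3(2), so $M=\max\bar X$. Taking the maximum over types in (2.5) gives $|\mu+m-\max(\chi m)|\le C\zeta$. Hence
$$\Big|m-\frac\mu{\chi_+-1}\Big|\le C\zeta\ \text{ on }\{m>0\},\qquad\Big|m+\frac\mu{1-\chi_-}\Big|\le C\zeta\ \text{ on }\{m\le0\}.\tag{4.4}$$
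Since $\mathbb Em=0$, it follows that
$$\Big|\frac{\mathbb Q(m>0)}{\chi_+-1}-\frac{\mathbb Q(m\le0)}{1-\chi_-}\Big|\le\frac{C\,\mathbb E\zeta}\mu\le C\delta ,$$
and therefore $|\mathbb Q(m>0)-q|\le C\delta$.

Let $A=\mathcal T\cap\{m>0\}$ and $A'=\mathcal T\cap\{m\le0\}$. By (2.5) and (4.4),
$$\langle\tau\rangle(\ell-\mathbb E\ell)\le C\zeta\ \text{ on }A,\qquad\langle\tau\rangle(\ell-\mathbb E\ell)\ge\frac{\langle\theta\rangle\mu}{1-\chi_-}-C\zeta\ \text{ on }A'.$$
Here $\langle\theta\rangle>0$, because $\chi_+>0$. By (4.3), we can fix $\eta$ so small that every value of $\ell$ on $A'$ exceeds every value on $A$ by at least $cW^*$.

With this $\eta$, we have $|\mathbb Q(A)-q|\le C\delta$, and $\mathbb Q(A')\ge(1-q)/2$ for small $\delta$. Hence $\mathbb P(A)\le e^{-cW^*}/\mathbb Q(A')\le Ce^{-cW^*}$. ∎

Combining Theorems 4.1 and 4.2 with Example 2.1 gives the following.

**Corollary 4.1.** *Consider case (S) or (V), with $N\to\infty$ and $K=K_N\to\infty$.*

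1. *If $\chi_+<1$, there are MC-NEs with $\mathbb E\|X-\widehat X\|=O(1/K)$, however slowly $K$ grows.*
2. *If $\chi_+\ge1$, the same holds when $K/W^*$ stays above a sufficiently large constant. When it stays below a sufficiently small positive constant, $\mathbb E\max_i\|X^i-\widehat X\|\to\infty$ along every sequence of MC-NEs. The critical population thus has order $e^{\sigma\sqrt{NT}}$ in case (S) and $\sqrt N$ in case (V).*
3. *If $\chi_+>1$ and $K=o(W^*)$, then along every sequence of MC-NEs there are zero-cost claims $\mathbb Q(A)-1_A$ that never lose more than $1$ and pay $q+o(1)$ with $\mathbb P$-probability tending to one.*

Part (3) is an asymptotic arbitrage; see Kabanov & Kramkov [14]. It occurs even when $\langle\theta\rangle=1$, where the MC-MFE has $\widehat{\mathbb P}=\mathbb Q$ and offers no risk premium at all.

**Remark 4.1 (Economic interpretation).** Suppose the benchmark rises by one unit on some path. A type then wants $\theta$ more units of wealth there, and the price change that clears the market takes back $a\langle\theta\rangle$. Its net response is $\chi$.

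In the mean-field model, the benchmark is an average over types. Since $\langle\chi\rangle=0$, market clearing cancels the feedback. In a finite market, once gains are large compared with $K$, exponential utility is dominated by the scenario in which every peer is of the best-performing type. The feedback coefficient for a rising benchmark is then $\chi_+$. The budget constraint spreads the resulting distortion from extreme paths to typical ones.

Privacy is essential. With public types, Lemma 2.1 gives
$$(1+\theta_i/K)X^i=\tau_i(\ell-\mathbb E\ell)+\theta_iN_pW/K .$$
Market clearing then makes $\ell-\mathbb E\ell$ and every $X^i$ a multiple of $W$, with coefficients independent of the tree.

**Remark 4.2.** Neither notion of approximation implies the other. In case (V) with $\chi_+\ge1$ and $1\ll K\ll\sqrt N$, the mean-field strategies are $O(K^{-2})$-Nash, yet no MC-NE is near them. In case (S) with $\chi_+<1$, $v>0$ and $1\ll K\ll K_N^*$, some MC-NEs approach them in $L^1(\mathbb Q)$, yet $\mathcal E_K\to\infty$.

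### 4.3 Multiplicity in large populations

The next proof uses the homotopy, additivity and Cartesian product properties of the Brouwer degree; see Deimling [5, Chapter 1].

**Theorem 4.3.** *Let $\chi_+>1$. There are constants $c,C$ such that the following holds whenever $K\ge C\|W\|_\infty$. For every event $A$ with $\mathbb Q(A)\le c$, there is a symmetric MC-NE whose price law satisfies $\mathbb P^A(A)\le e^{-cK}$. Different events give different price laws. In particular, there are at least $2^{\lfloor c2^N\rfloor}$ equilibrium price laws.*

*Proof.* **(Step 1): One path.** On $E_0=\{y\in\mathbb R^\Gamma:\langle y\rangle=0\}$, let $F(y)=y-J(y)$. Suppose $F(y)=t\chi$ with $t\ge0$. Lemma 2.2(1) gives $\|y-\chi(\max y+t)\|\le C$. Since $\max y\ge0$, taking the maximum over types yields
$$(\chi_+-1)\max y+\chi_+t\le C .$$
Hence $t$ and $\|y\|$ are both less than some constant $k>1$. The homotopy $F-t\chi$, $0\le t\le k$, shows that $F$ has degree $0$ on the ball $\{\|y\|<k\}$. Also, $\|F\|$ has a positive minimum on the boundary of this ball.

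For small $\varepsilon>0$ we have $\|J(y)\|\le\|y\|/2$ whenever $\|y\|\le\varepsilon$. So $F$ has degree $1$ on $U_0=\{\|y\|<\varepsilon\}$, and therefore degree $-1$ on $U_1=\{\varepsilon<\|y\|<k\}$. For small $\varepsilon$, moreover, $\|F\|\ge\varepsilon/2$ on $\partial U_0\cup\partial U_1$.

**(Step 2): All paths.** Let $s=W/K$ and $\eta=\|s\|_\infty+\mathbb Q(A)$. On $U=U_1^{A}\times U_0^{\Omega\setminus A}\subset E_0^\Omega$, consider
$$F_t(y)=y-J(y+ths)+t\,\mathbb EJ(y+ths),\qquad0\le t\le1 .$$
The map $F_0$ acts path by path, so it has degree $(-1)^{|A|}$ on $U$. By Lemma 2.2, on the closure of $U$, every path coordinate of $F_t-F_0$ has norm at most $C(\eta+\varepsilon^2)$, where $C$ does not depend on $\varepsilon$.

Choose first $\varepsilon$ and then $\eta$ so small that this bound is below $\varepsilon/2$. The homotopy then has no zero on $\partial U$, so $F_1$ has a zero $y\in U$. Now $x=hs+y$ solves (2.6). It defines a symmetric MC-NE with $\ell=K(\lambda s-g(x))+\text{const}$.

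**(Step 3): The price law.** Let $\varepsilon'=\max_{\omega\notin A}\|y(\omega)\|\le\varepsilon$. The equation $F_1(y)=0$ gives $\varepsilon'\le C(\eta+\varepsilon'^2)$. We may assume that $\varepsilon$ was chosen with $C\varepsilon\le1/2$, so $\varepsilon'\le2C\eta$.

By Lemma 2.2(4), $g$ has a positive minimum $g_0$ on the closure of $U_1$. Since $g$ is Lipschitz and $g(0)=0$, for small $\eta$ we obtain
$$\lambda s-g(x)\le-\tfrac34g_0\ \text{ on }A,\qquad|\lambda s-g(x)|\le\tfrac18g_0\ \text{ off }A .$$
Thus $\mathbb P^A(A)\le e^{-g_0K/2}\,\mathbb Q(A)/\mathbb Q(A^c)\le e^{-g_0K/2}$. Moreover $A=\{\ell<\max_\Omega\ell-g_0K/2\}$, so the price law determines $A$.

Finally, the $\lfloor c2^N\rfloor$ least likely paths have total $\mathbb Q$-probability at most $c$, and each subset of them is an admissible event $A$. ∎

On a fixed tree with $A\ne\emptyset$, the laws $\mathbb P^A$ do not converge to $\widehat{\mathbb P}$ as $K\to\infty$. Their limit points are not even equivalent to $\mathbb Q$.

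### 4.4 Continuous time

Let $S$ now be a geometric Brownian motion with drift $r$ under $\mathbb Q$, in its own filtration. Admit the strategies whose discounted gains are $\mathbb Q$-martingales. By martingale representation, the terminal gains are exactly the centered elements of $L^1(\mathbb Q)$. Definition 2.1 and Lemmas 2.1–2.3 apply with the same proofs, with identities and inequalities holding almost surely.

We assume that the supply's gain $W$ is centered, square integrable and essentially unbounded above. We also assume $\mathbb Ee^{\lambda W}<\infty$, so that the MC-MFE (2.3) exists. These conditions hold for a fixed value of supply, and for a fixed number of shares when $\langle\theta\rangle\ge1$.

We use the following result of Aumann [1]; see also Hildenbrand [13, Part I, D]. On an atomless probability space, let $\mathcal F(\omega,b)\subset\mathbb R^d$ be nonempty compact sets, all bounded by one integrable function of $\omega$. Suppose that $\mathcal F$ has measurable graph in $\omega$ and closed graph in $b$. Then the set of expectations of measurable selections of $\mathcal F(\cdot,b)$ is nonempty, compact and convex, and has closed graph in $b$. Combining this with Kakutani's theorem is standard in the theory of large economies.

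**Theorem 4.4.** *In this continuous-time market, the following hold.*

1. *If $\chi_+\ge1$, there is no MC-NE for any $N_p\ge2$.*
2. *If $\chi_+<1$ and $K\ge C\|W\|_2$, there is a symmetric MC-NE satisfying the estimates of Theorem 4.1.*

*Proof.* (1) In any MC-NE, $\mu$ is finite because the $X^i$ are integrable. The derivation of (4.2) used neither symmetry nor any condition on $K$. It bounds $W$ from above, which is a contradiction.

(2) Keep the sets $\mathcal B$ and $\mathcal C(s)$ from the proof of Theorem 4.1. Let $\mathcal F(\omega,b)$ be the set of fixed points of $\Phi_{s(\omega),b}$ in $\mathcal C(s(\omega))$. It is nonempty by Brouwer's theorem, and compact. It has measurable graph in $\omega$ and closed graph in $b$, and (4.1) provides an integrable bound.

Every measurable selection $x$ satisfies $b+\mathbb Ex=\mathbb EJ(x)\in\mathcal B$. By Aumann's result and Kakutani's theorem, the correspondence
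$$b\longmapsto\{\,b+\mathbb Ex:\ x\text{ a measurable selection of }\mathcal F(\cdot,b)\,\}$$
has a fixed point in $\mathcal B$. The associated selection solves (2.6), and the estimates follow as before. ∎

**Remark 4.3 (Exogenous prices).** Apply Step 1 of the proof of Theorem 4.2 to (2.4) instead of (2.5). It shows that if $\min\theta\le1\le\max\theta$, a Nash equilibrium at $\mathbb P$ can exist only when $\ell$ is bounded above. For such type laws, the Black–Scholes game with a constant nonzero risk premium has no Nash equilibrium for any $N_p\ge2$. Market clearing therefore replaces $\theta$ by $\chi$ in the obstruction.

## 5 An explicit example

Let $\gamma\equiv1$. Let $\theta=\vartheta$ with probability $p\in(0,1)$, and $\theta=0$ otherwise. Assume $\chi_+=\vartheta(1-p)>1$. Put $p'=p+1/\vartheta<1$ and
$$I:=p'\log\frac{p'}p+(1-p')\log\frac{1-p'}{1-p}.$$
This is the large-deviation rate for the peers' average concern to exceed its mean by one.

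**Theorem 5.1.** *For this type law, consider a sequence of binomial markets with $K\to\infty$ and $\mathbb EW^2$ bounded.*

1. *If $\limsup\vartheta W^*/K<I$, there are symmetric MC-NEs with $\mathbb E\|X-\widehat X\|=O(1/K)$.*
2. *If $\liminf\vartheta W^*/K>I$, then $\|X^1\|\to\infty$ in $\mathbb Q$-probability along every sequence of MC-NEs.*

*Proof.* By Lemma 2.3(2), all equilibria are eventually symmetric. Let $Kx_0$ and $Kx_1$ be the gains of the types $0$ and $\vartheta$, and put $D=x_1-x_0$ and $s=W/K$. Market clearing means $x_0=s-pD$. By Lemma 2.1, optimality for type $0$ means $\ell=Kx_0+\text{const}$. Given these two relations, optimality for type $\vartheta$ and the budget constraints are equivalent to
$$f(D)=\vartheta s-b\ \text{ for some constant }b,\qquad\mathbb ED=0,\tag{5.1}$$
where
$$f(D)=(1+p\vartheta)D-\log(1-p+pe^{\vartheta D}).$$
The function $f$ is smooth, strictly concave and Lipschitz, with $f(0)=0$ and $f'(0)=1$. Its maximum is
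$$\max_y\{p'y-\log(1-p+pe^y)\}=I .$$

(2) Evaluating (5.1) on the best path gives $b\ge\vartheta W^*/K-I$, which stays above a positive constant. Since $s\to0$ in probability, $|f(D)|$ stays above a positive constant with probability tending to one, and so does $|D|$. The claim follows from $\|X\|\ge K|D|/2$.

(1) Choose $I'<I$ with $\vartheta s\le I'$ eventually. The inverse $f^{-1}$ of the increasing branch of $f$ satisfies
$$y\le f^{-1}(y)\le y+C'y^2\qquad\text{for }y\le I',$$
with some constant $C'$. The continuous function $b\mapsto\mathbb Ef^{-1}(\vartheta s-b)$, $b\ge0$, is nonnegative at $0$. It is at most $-b+C'(\vartheta^2\mathbb Es^2+b^2)$, which is nonpositive at $b=2C'\vartheta^2\mathbb Es^2$ for large $K$. So it has a zero $b=O(K^{-2})$.

Then $D=f^{-1}(\vartheta s-b)$ solves (5.1), and $\mathbb E|D-\vartheta s|=O(K^{-2})$. The claim follows from $\|X-\widehat X\|\le K|D-\vartheta s|$. ∎

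For instance, take $\vartheta=3$ and $p=1/3$. Then $\langle\theta\rangle=1$, $q=1/3$ and $I=\frac13\log2$, so the critical population is $9W^*/\log2$. The table evaluates this asymptotic threshold in case (S). We take $\alpha=S_0=1$, together with the values $\sigma=15\%$, $r=2.5\%$ and $T=2$ used in [11].

| Steps $N$ | 48 | 504 | 2,000 | 10,000 |
|---|---|---|---|---|
| $9W^*/\log2$ | 43 | $1.5\times10^3$ | $1.7\times10^5$ | $2.1\times10^{10}$ |

## 6 Concluding remarks

For the class of markets studied here, the Nash error in [11] improves from $N_p^{-1/2}$ to $N_p^{-2}$, and in general no further. With a fixed number of shares, no population polynomial in the number of trading dates suffices in general, for either approximate or exact equilibria. For exact equilibria, the dividing line is $\chi_+=1$.

Since our markets are special cases of the model in [11], the negative results also limit any theorem for its general version with liabilities and networks. Our positive results do not cover that version, and the network analogue of $\chi_+$ remains to be found. We do not claim uniqueness when $\chi_+\le1$. Finally, Theorem 4.2 uses clearing at every node, including very unlikely ones. It does not rule out equilibria that clear the market only with high probability.
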